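# Parallel Path-Consistency Solves Majority-Closed Constraint Networks in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Li, and Sioutis showed that a binary majority-closed constraint network with $n$ variables can be made backtrack-free by $n$ successive variable eliminations. This paper shows that $O(\log n\log d)$ parallel rounds of strong path-consistency suffice, where $d$ bounds the domain sizes. The output is the minimal network, so search is backtrack-free along every ordering. Consequently, majority-closed networks given by explicit tables can be decided and solved in NC, even when the domains are part of the input and the majority operation is unknown. With a higher level of consistency, the same holds for near-unanimity operations of any fixed arity.

We also show that, along a random ordering, $O(\log n\log(nd))$ directional rounds make search along that ordering backtrack-free with high probability. Finally, for $\max\{16,\log^2 n\}\le d\le 2^n$, we construct majority-closed networks that need $\Omega(\log n\log d/(\log\log d)^2)$ rounds. In this range, the first bound is therefore optimal up to a factor $O((\log\log d)^2)$.

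## 1 Introduction

Constraint networks are a standard model for problems in temporal, spatial, and geometric reasoning. Deciding whether a network has a solution is NP-complete, so search is usually preceded by enforcing some form of *local consistency*. Two questions arise for any such form: on which networks does it remove the need to backtrack, and how quickly can it be enforced on them?

For *path-consistency* (PC), the first question has an algebraic answer. Strong PC guarantees global consistency for all networks over a binary constraint language exactly when the language is closed under a *majority operation* [10, 13]. Connected row-convex constraints [9] are a familiar example. Such networks can also be decided by singleton arc-consistency [6, 18]. Kong, Li, and Sioutis [17] proved that one pass over the variables is enough. Their algorithm $\mathbf{DPC^*}$, a variant of the directional PC algorithm of Dechter and Pearl [8], decides every binary majority-closed network and makes search backtrack-free along a given ordering. It eliminates the $n$ variables one after another, and each elimination uses the results of the previous ones.

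This paper asks how long that chain of dependent steps has to be. For general networks, propagation is highly sequential. Arc-consistency is P-complete [15], and parallel PC can need $\Omega(n^2)$ rounds [19]. Berkholz [3] showed that the worst case is $\Theta(n^2d^2)$ rounds for domains of size $d$. On the positive side, NC algorithms are known for networks of bounded treewidth [22] and for implicational constraints [16], which are closed under one particular majority operation. The closest results to ours are due to Dalmau and Krokhin [7] and to Barto, Kozik, and Willard [2]. They place the problem in NL for each *fixed* finite language closed under a majority or near-unanimity operation. The width of their Datalog programs grows with the domain, so these programs give no polynomial bound on the number of processors when the domain is part of the input. We know of no earlier polylogarithmic bound for all majority-closed networks in that setting, which is the setting of $\mathbf{DPC^*}$.

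We prove that $O(\log n\log d)$ parallel rounds of strong PC turn any binary majority-closed network into its minimal network (Theorem 1). Compared with [17], the number of successive steps drops from $n$ to $O(\log n\log d)$, and the output supports backtrack-free search along all orderings. The proof covers near-unanimity operations of every arity. For fixed arity and explicit tables, it places both decision and search in NC. We do not lower the sequential running time. However, given a suitable tree decomposition, the total work for one ordering stays within logarithmic factors of the bound for $\mathbf{DPC^*}$. We then show that directional updates also need only polylogarithmically many rounds for most orderings (Theorem 2), and that the bound of Theorem 1 is nearly tight (Theorem 3).

The main idea is that instantiating $O(\log d)$ random variables of a refutation leaves a refutation of half the size. Hitting every large witness with a random sample is a familiar device in parallel reachability [20], where the witnesses are paths. Our witnesses are arbitrary subnetworks, and we use a minimality argument in place of cutting a path into pieces.

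Section 2 fixes notation, and Section 3 presents the algorithm. Section 4 develops the halving argument. Sections 5 and 6 apply it to full and directional rounds, respectively. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Preliminaries

This section collects the definitions we need. Throughout, $k\ge2$ is an integer, and $k=2$ is the case of binary networks and majority operations. Logarithms are to base 2.

Let $V$ be a set of $n\ge2$ variables. Each $x\in V$ has a nonempty domain $D_x$ with at most $d$ values, where $d\ge2$. An *assignment* $u$ gives a value $u(x)\in D_x$ to each $x$ in a set $\operatorname{var}(u)\subseteq V$. We write $p\subseteq u$ if $u$ extends $p$. An assignment is *short* if it has at most $k$ variables. There are at most $(nd+1)^k$ short assignments.

**Definition 1.** A *network* $\mathcal N$ of arity $k$ specifies, for each $X\subseteq V$ with $|X|\le k$, a set $R_X$ of assignments on $X$. An assignment $u$ is a *partial solution* if $u|_X\in R_X$ for all such $X\subseteq\operatorname{var}(u)$. A *solution* is a partial solution on $V$.

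Absent constraints are universal relations. We allow $X=\varnothing$, and an empty $R_\varnothing$ records that inconsistency has been detected. Two networks are *equivalent* if they have the same solutions.

A network is *minimal* if every member of every $R_X$ extends to a solution. It is *globally consistent* if every partial solution extends to a solution. It is *decomposable relative to* an ordering $\prec\,=(v_1,\dots,v_n)$ if every partial solution on a prefix $\{v_1,\dots,v_i\}$, $0\le i\le n$, extends to a solution. In that case, search along $\prec$ never backtracks.

For $k=2$, the *constraint graph* joins the pairs whose relation is not universal. Its *induced graph* along $\prec$ is the least supergraph in which the earlier neighbors of each vertex are pairwise adjacent. The *induced width* is the largest number of earlier neighbors of a vertex in the induced graph.

**Definition 2.** A *near-unanimity operation* of arity $k+1$ is a family $\varphi$ of maps $\varphi_x:D_x^{k+1}\to D_x$, each of which returns $a$ whenever at least $k$ of its arguments equal $a$. For $k=2$ it is a *majority operation*. It acts on assignments variable by variable. A network of arity $k$ is *NU-closed* if all its relations are closed under one such $\varphi$. For $k=2$ we say *majority-closed*.

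The following property is classical. We include its proof because we use the multi-sorted form.

**Lemma 1** (Baker and Pixley [1]). *Let $Q$ be a set of assignments on a finite set $Y$ that is closed under $\varphi$, and let $\operatorname{var}(u)\subseteq Y$. If every short $p\subseteq u$ extends to a member of $Q$, then so does $u$.*

*Proof.* Use induction on $|\operatorname{var}(u)|$. If $u$ is not short, choose distinct $x_0,\dots,x_k\in\operatorname{var}(u)$. By induction, some $g_i\in Q$ agrees with $u$ on $\operatorname{var}(u)\setminus\{x_i\}$. Then $\varphi(g_0,\dots,g_k)\in Q$ extends $u$. ∎

In particular, a constraint of larger arity that is closed under $\varphi$ can be replaced by its projections onto at most $k$ variables.

## 3 The Parallel Consistency Algorithm

This section presents the algorithm and shows that a constant number of rounds is enough to extend a partial solution of any size by one variable.

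We say that a short assignment $p$ *passes the test against* a variable $z$ in a network if it extends to a partial solution of that network on $\operatorname{var}(p)\cup\{z\}$. We consider two kinds of rounds.

- In a *full round*, every short assignment is tested against every variable.
- In a *directional round* along $\prec$, an assignment on exactly $k$ variables is tested only against the variables that follow all of them. Smaller assignments are tested against every variable.

> **Algorithm 1.**
> **Input:** a network $\mathcal N$ of arity $k$, a number $T$, and a kind of round.
> 1. Set $\mathcal N^0=\mathcal N$.
> 2. For $t=0,\dots,T-1$, form $\mathcal N^{t+1}$ as follows. For all $X$ in parallel, let $R_X^{t+1}$ consist of the partial solutions of $\mathcal N^t$ on $X$ that pass all their tests in $\mathcal N^t$.
> 3. Return $\mathcal N^T$, and report "Inconsistent" if $R^T_\varnothing$ is empty.

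With full rounds, this is the usual parallel procedure for strong $(k+1)$-consistency. For $k=2$, a round revises each domain once by arc-consistency and applies
$$R_{xy}\leftarrow R_{xy}\cap(R_{xz}\circ R_{zy})$$
over the current domains. A directional round applies this update only when $z$ follows $x$ and $y$. These are the two types of update made by $\mathbf{DPC^*}$, although we revise domains in both directions along every edge.

For both kinds of round, $R^{t+1}_X\subseteq R^t_X$, and every $\mathcal N^t$ is equivalent to $\mathcal N$. The new relations are obtained by conjunction and projection. Hence, if $\mathcal N$ is closed under $\varphi$, so is every $\mathcal N^t$.

The next lemma is a version of the near-unanimity argument of [10, 13] that keeps track of rounds.

**Lemma 2.** *Let $\mathcal N$ be NU-closed, let $u$ be a partial solution of $\mathcal N^{t+k}$, and let $z\notin\operatorname{var}(u)$. For directional rounds, assume that $z$ follows all variables of $u$. Then $u$ extends to a partial solution of $\mathcal N^t$ on $\operatorname{var}(u)\cup\{z\}$.*

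*Proof.* Call $c\in D_z$ *good* for $X\subseteq\operatorname{var}(u)$ if
$$u|_Y\cup\{z\mapsto c\}\in R^{\,t+k-1-|Y|}_{Y\cup\{z\}}\qquad\text{for all }Y\subseteq X\text{ with }|Y|\le k-1 .$$
A value good for $\operatorname{var}(u)$ gives the required extension. We show by induction on $|X|$ that a good value exists.

If $|X|\le k$, then $u|_X$ passes the test against $z$ in $\mathcal N^{t+k-1}$, and the value that witnesses this is good.

If $|X|>k$, choose distinct $x_0,\dots,x_k\in X$ and values $c_i$ good for $X\setminus\{x_i\}$. Put $c=\varphi_z(c_0,\dots,c_k)$. Fix $Y\subseteq X$ with $|Y|\le k-1$, and put $s=t+k-1-|Y|$. For each $i$ we find $g_i\in R^s_{Y\cup\{z\}}$ that gives $z$ the value $c_i$ and agrees with $u$ on $Y\setminus\{x_i\}$.

- If $x_i\notin Y$, take $g_i=u|_Y\cup\{z\mapsto c_i\}$.
- If $x_i\in Y$, then $u|_{Y\setminus\{x_i\}}\cup\{z\mapsto c_i\}$ lies in its relation of $\mathcal N^{s+1}$ and has fewer than $k$ variables. It therefore passes the test against $x_i$ in $\mathcal N^s$, which supplies $g_i$.

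At each variable of $Y$, at most one $g_i$ differs from $u$. Thus $u|_Y\cup\{z\mapsto c\}=\varphi(g_0,\dots,g_k)\in R^s_{Y\cup\{z\}}$, and $c$ is good for $X$. ∎

Directional rounds respect sparsity in the same way as $\mathbf{DPC^*}$.

**Proposition 1.** *Let $k=2$ and let $H$ be the induced graph along $\prec$. In directional rounds, we may leave the relations on non-edges of $H$ universal and test pairs only within triangles of $H$. This does not change the partial solutions after any round.*

*Proof.* The outcome of a test depends only on the current partial solutions, so we use induction on the round. Let $(a,b)$ be a partial solution on $x,y$ both of whose values survive the round. Let $z$ follow $x$ and $y$, and suppose that $x,y,z$ is not a triangle. By the definition of $H$, the vertex $z$ is non-adjacent to one of them, say $x$. The value $b$ passes its test against $z$ with some value $c$. The relation on $x,z$ is universal, so $(a,b,c)$ is a partial solution. Hence the omitted updates delete only pairs that contain a deleted value. ∎

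**Example 1.** Take Boolean variables with $v_1=0$, $v_n=1$, and $v_i=v_{i+1}$ for all $i<n$. Along $(v_1,\dots,v_n)$, the induced graph has no triangles. By Proposition 1, deletions advance by one position per round from each end, so $\Omega(n)$ directional rounds are needed. A polylogarithmic bound for directional rounds therefore cannot hold for every ordering.

## 4 Refuting Sets and Halving

This section measures how many variables are needed to rule out an assignment, and shows how to halve that number. Throughout, $\mathcal N$ is NU-closed.

**Definition 3.** An assignment $u$ is *admissible* if, for every relation $R_X$ of the input network $\mathcal N$, the restriction of $u$ to $X\cap\operatorname{var}(u)$ extends to a member of $R_X$. A set $W\subseteq V$ *refutes* $u$ if $u$ has no admissible extension to $\operatorname{var}(u)\cup W$.

Restrictions of admissible assignments are admissible. So if $W$ refutes $u$, then every superset of $W$ refutes every extension of $u$. The admissible assignments on $V$ are the solutions. Hence $u$ extends to no solution exactly when $V\setminus\operatorname{var}(u)$ refutes it.

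**Lemma 3.** *For either kind of round, no partial solution of $\mathcal N^k$ is refuted by the empty set.*

*Proof.* Let $u$ be such a partial solution and let $|X|\le k$. Extend the restriction of $u$ to $X\cap\operatorname{var}(u)$ to all of $X$, one variable at a time. Each step uses a test on fewer than $k$ variables and goes back one round. There are at most $k$ steps, so we end in $R_X$. Thus $u$ is admissible. ∎

The next lemma says that instantiated variables can be removed from a refuting set, while only $k$ of their values need to be remembered.

**Lemma 4.** *If $W$ refutes $u$, then $W\setminus\operatorname{var}(u)$ refutes some short $p\subseteq u$.*

*Proof.* The set $W\setminus\operatorname{var}(u)$ also refutes $u$, so assume that $W$ is disjoint from $\operatorname{var}(u)$.

We build an auxiliary network. Keep the variables of $W$. For each relation $R_X$ and each $x\in X\setminus W$, introduce a fresh copy $x_X$ with domain $D_x$ and operation $\varphi_x$. Impose $R_X$ on the variables of $X\cap W$ together with the copies $x_X$. The solution set $Q$ of this network is closed under $\varphi$.

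For $p\subseteq u$, let $\hat p$ give the value $p(x)$ to every copy of every $x\in\operatorname{var}(p)$. Each copy occurs in only one constraint. Therefore $\hat p$ extends to a member of $Q$ if and only if $p$ has an admissible extension to $\operatorname{var}(p)\cup W$.

In particular, $\hat u$ does not extend to a member of $Q$. By Lemma 1, the same is true of its restriction to some set of at most $k$ copies. Let $p$ be the restriction of $u$ to the originals of these copies. Then $p$ is short and $\hat p$ does not extend to a member of $Q$, so $W$ refutes $p$. ∎

For every $K\subseteq V$ and every short $p$ refuted by $K$, fix once and for all a subset $K_p\subseteq K$ of minimum size that refutes $p$. These choices do not depend on any ordering.

**Lemma 5.** *If $K$ refutes $u$, then there is a short $p\subseteq u$, refuted by $K$, such that $K_p\cap\operatorname{var}(u)=\varnothing$.*

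*Proof.* By Lemma 4, $K$ refutes some short $p\subseteq u$. Choose one with $|K_p|$ least. The set $K_p$ refutes $u$, so by Lemma 4 again, $K_p\setminus\operatorname{var}(u)$ refutes a short $p'\subseteq u$. Then
$$|K_p|\le|K_{p'}|\le|K_p\setminus\operatorname{var}(u)|,$$
which proves the claim. ∎

An assignment may have exponentially many refuting sets. Lemma 5 allows us to work with just one for each short assignment.

**Definition 4.** Let $p$ be short, and let $K\subseteq V\setminus\operatorname{var}(p)$ refute $p$. A set $Z\subseteq K$ is a *halving set* for $(p,K)$ if it meets every set $K_{p'}$ for which $\operatorname{var}(p')\subseteq\operatorname{var}(p)\cup Z$ and $|K_{p'}|>|K|/2$.

**Lemma 6.** *Let $Z$ be a halving set for $(p,K)$ with $|Z|\le r$, and let $p$ be a partial solution of $\mathcal N^{t+kr}$. For directional rounds, assume that all variables of $Z$ follow those of $p$. Then there is a short partial solution $p'$ of $\mathcal N^t$, with $\operatorname{var}(p')\subseteq\operatorname{var}(p)\cup Z$, that is refuted by a subset of $K\setminus Z$ of size at most $|K|/2$.*

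*Proof.* Apply Lemma 2 to the variables of $Z$ one at a time, in increasing order if the rounds are directional. This extends $p$ to a partial solution $u$ of $\mathcal N^t$ on $\operatorname{var}(p)\cup Z$. Since $K$ refutes $u$, Lemma 5 gives a short $p'\subseteq u$ with $K_{p'}\cap Z=\varnothing$. By Definition 4, $|K_{p'}|\le|K|/2$. ∎

## 5 Solving NU-Closed Networks in Parallel

This section proves the main theorem. We first show that there are halving sets whose size does not depend on $n$. The count is the one used for sample compression schemes [11].

**Lemma 7.** *Every pair $(p,K)$ as in Definition 4 has a halving set of size at most $r=\lceil4k\log(kd)\rceil$.*

*Proof.* If $K$ is empty, take $Z=\varnothing$. Otherwise, draw $z_1,\dots,z_r$ from $K$ independently and uniformly, and let $Z$ be the set of variables drawn.

Number the values of each domain by integers from $1$ to at most $d$. Call each variable of $p$, and each index $1,\dots,r$, a *slot*. A short assignment within $\operatorname{var}(p)\cup Z$ is described by at most $k$ pairs, each consisting of a slot and a value number. There are at most $((r+k)d+1)^k$ descriptions.

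Fix a description, and condition on the at most $k$ draws that it names. This determines whether it describes an assignment $p'$ refuted by $K$, and if so it determines $K_{p'}$. If $|K_{p'}|>|K|/2$, the other draws all miss $K_{p'}$ with probability at most $2^{k-r}$.

Put $L=\log(kd)\ge2$. Then $(r+k)d+1\le(4L+2)kd\le5L\,2^L$ and $10L<2^{3L}$. So $Z$ fails to be a halving set with probability at most
$$(10L\,2^L)^k\,2^{-r}<2^{4kL-r}\le1 .\qquad∎$$

**Theorem 1.** *Let $\mathcal N$ be an NU-closed network of arity $k$, with $n$ variables and domains of size at most $d$. After*
$$T=k+k\,\lceil4k\log(kd)\rceil\,(\lfloor\log n\rfloor+1)$$
*full rounds, the network $\mathcal N^T$ is minimal and globally consistent, and Algorithm 1 reports "Inconsistent" if and only if $\mathcal N$ has no solution. In particular, $O(\log n\log d)$ rounds of strong PC suffice for every binary majority-closed network.*

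*Proof.* Put $m=\lfloor\log n\rfloor+1$ and take $r$ from Lemma 7, so that $T=k+krm$. Suppose that some $p\in R^T_X$ extends to no solution. In a full round, all restrictions of a surviving assignment survive. Hence $p$ is a partial solution of $\mathcal N^T$. It is refuted by $V\setminus X$, which has at most $n$ elements.

Apply Lemmas 7 and 6 repeatedly. After $j$ applications, we have a short partial solution of $\mathcal N^{T-jkr}$ that is refuted by a set of at most $n/2^j$ other variables. For $j=m$ this set is empty, which contradicts Lemma 3. Thus $\mathcal N^T$ is minimal.

Global consistency follows by applying Lemma 1 to the solution set. The statement about inconsistency follows from equivalence and from minimality for $X=\varnothing$. ∎

The algorithm never uses $\varphi$, and the operations $\varphi_x$ may differ from one input to the next. To extract a solution in parallel, we use maximal independent sets, as Karp and Wigderson [14] did for 2-satisfiability. We rely on a theorem of Harris [12, Theorem 1.2]: for each fixed $k$, a maximal independent set in a hypergraph with edges of size at most $k$ can be found deterministically in polylogarithmic time with polynomially many processors.

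**Corollary 1.** *Fix $k$. Given an NU-closed network of arity $k$ by explicit tables, a CRCW PRAM with $O((nd)^{k+1})$ processors decides it and computes the equivalent minimal network in time $O(\log n\log d)$. If a solution exists, one can be found in NC.*

*Proof.* Use one processor for each triple consisting of a short assignment $p$, a variable $z$, and a value $c$. It checks at most $2^{k+1}$ table entries. A disjunction over $c$ and a conjunction over $z$ then complete a round in constant time. Theorem 1 gives the first claim.

Suppose that a solution exists. Form a hypergraph whose vertices are the pairs $(x,a)$ allowed by the unary relations of $\mathcal N^T$. Its edges are the sets $\{(x,a),(x,b)\}$ with $a\ne b$, together with the short assignments on these vertices that $\mathcal N^T$ forbids. Its independent sets are exactly the partial solutions of $\mathcal N^T$. By global consistency, every maximal one is a solution. ∎

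For induced width $w$, the algorithm $\mathbf{DPC^*}$ performs $O(nw^2)$ operations on relations. This is $O(nw^2d^3)$ work when relations are composed directly. Combining Theorem 1 with the semijoin method of Yannakakis [21] comes close to this bound.

**Corollary 2.** *Let $\mathcal N$ be a binary majority-closed network whose induced graph $H$ along $\prec$ has induced width at most $w$, where $2\le w\le n$. Then $H$ has a rooted tree decomposition of height $O(\log n)$ with $O(n/w)$ bags of size $O(w)$. Given such a decomposition, an equivalent network that is decomposable relative to $\prec$ can be computed on a CRCW PRAM in time $O(\log n\log w\log d)$ with work $O(nw^2d^3\log w\log d)$.*

*Proof.* The graph $H$ has treewidth at most $w$. By [5], it has a rooted binary tree decomposition of height $O(\log n)$ with bags of size at most $s=3w+3$. Charge each variable to the highest bag containing it. Working upward, cut off a subtree as soon as its remaining charge reaches $s$. This gives at most $n/s+1$ pieces, each of charge less than $3s$. Merging each piece gives a bag of size less than $4s$, so the decomposition exists.

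For a bag $B$, let $Q_B$ be the current set of partial solutions on $B$. To *process* $B$, apply Corollary 1 to the restriction of the current network to $B$, and make the resulting deletions. This preserves the solutions and closure under $\varphi$. By Lemma 1, every remaining partial solution on a subset of $B$ extends to a member of the former $Q_B$. So for each neighboring bag $B'$, processing $B$ removes from $Q_{B'}$ all members that matched no member of $Q_B$.

Process the bags level by level, first upward and then downward. When $B$ is reached on the way up, every member of $Q_B$ extends to an assignment satisfying the input constraints in the bags below $B$. When $B$ is reached on the way down, every member of $Q_B$ therefore extends to a solution. Hence all relations inside bags end up minimal, within the stated time and work.

Finally, take a partial solution on a prefix, and let $z$ be the next variable. Its earlier neighbors form a clique of $H$, and so lie in one bag. By Lemma 1, their values extend to a solution. That solution gives $z$ a value compatible with all of them. Continuing in this way satisfies the unary relations and the relations on all edges of $H$, and hence solves $\mathcal N$. ∎

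## 6 Directional Rounds along a Random Ordering

This section shows that orderings like the one in Example 1 are rare. The statement is in the spirit of the analysis of greedy independent sets along a random ordering by Blelloch, Fineman, and Shun [4].

**Theorem 2.** *Let $\mathcal N$ be an NU-closed network of arity $k$, with $n$ variables and domains of size at most $d$. Let $\prec$ be a uniformly random ordering of $V$. With probability at least $1-1/(nd)$, the network obtained after*
$$T'=k+k\,\lceil(2k+2)\log(nd+1)\rceil\,(\lfloor\log n\rfloor+1)$$
*directional rounds is decomposable relative to $\prec$. In that case, Algorithm 1 decides $\mathcal N$.*

*Proof.* Put $r=\lceil(2k+2)\log(nd+1)\rceil$ and $m=\lfloor\log n\rfloor+1$. Write $\prec\,=(v_1,\dots,v_n)$ and $S^i=\{v_{i+1},\dots,v_n\}$.

For each $i$ and each short $p$ refuted by $S^i$, let $K=(S^i)_p$ be the subset fixed in Section 4. Let $Z$ consist of the first $r$ variables of $K$, or all of $K$ if it has fewer. Call the ordering *good* if, for all such $i$ and $p$, the set $Z$ meets every $K_{p'}$ with $|K_{p'}|>|K|/2$. The condition is vacuous for $i=n$.

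Fix $i<n$, $p$, and $p'$, and condition on the set $S^i$. This determines $K$ and $K_{p'}$, if they are defined, while the order on $K$ remains uniform. A set of more than half of $K$ is missed by $Z$ with probability at most $2^{-r}$. So the ordering fails to be good with probability at most
$$n(nd+1)^{2k}\,2^{-r}\le\frac{n}{(nd+1)^2}\le\frac1{nd}.$$

Assume now that the ordering is good. Let $p$ be a short partial solution of $\mathcal N^{t+kr}$ that is refuted by at most $\ell$ variables, all following those of $p$. Let $i$ be the position of the last variable of $p$, with $i=0$ if $p$ is empty. Then $K=(S^i)_p$ has at most $\ell$ elements, and its initial segment $Z$ is a halving set for $(p,K)$. Lemma 6 gives a short partial solution $p'$ of $\mathcal N^t$ that is refuted by at most $\ell/2$ variables of $K\setminus Z$. These variables follow all of $\operatorname{var}(p)\cup Z$, and hence all variables of $p'$. The step can therefore be repeated.

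Suppose that a partial solution $u$ of $\mathcal N^{T'}$ on $\{v_1,\dots,v_i\}$ extends to no solution. Then $S^i$ refutes $u$, and by Lemma 4 it refutes a short $p\subseteq u$. Repeating the step $m$ times gives a partial solution of $\mathcal N^k$ that is refuted by the empty set, contrary to Lemma 3. This proves decomposability. The case $i=0$ shows that $\mathcal N$ is decided. ∎

## 7 A Lower Bound on the Number of Rounds

This section shows that the product of the two logarithms in Theorem 1 cannot be replaced by their sum. We use an adversary argument of the kind customary in pebble games (cf. [3]). An *answering strategy* is asked for variables one at a time and gives each a value, keeping its earlier answers. It *survives $r$ questions* if its answers to any $r$ questions form a partial solution.

**Lemma 8.** *If some strategy survives $r$ questions on $\mathcal N$, then $R^r_\varnothing$ is nonempty after $r$ full rounds.*

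*Proof.* We show by induction on $t\le r$ that the answers to at most $r-t$ questions form a partial solution of $\mathcal N^t$. The case $t=0$ is the hypothesis. Let $p$ be a short part of the answers to at most $r-t-1$ questions, and let $z$ be any variable. Asking for $z$ shows that $p$ passes the test against $z$ in $\mathcal N^t$. Hence $p$ survives round $t+1$. ∎

In Example 1, a strategy can maintain an interval of variables with no assigned value and keep the longer part after each question. It survives $\Omega(\log n)$ questions, so Theorem 1 is tight for fixed $d$ and $k$. For larger domains we have the following bound.

**Theorem 3.** *For all $q\ge2$ and $h\ge1$, there is a binary majority-closed network with $q^h$ variables and domains of size at most $h\cdot q!$ that has no solution, but whose inconsistency is not detected in $h(q-1)$ full rounds. This remains true if the network is regarded as having any arity $k\ge2$.*

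*Consequently, if $\max\{16,\log^2n\}\le d\le2^n$, then some binary majority-closed network with $n$ variables and domains of size at most $d$ needs $\Omega(\log n\log d/(\log\log d)^2)$ rounds.*

*Proof.* Write $[q]=\{1,\dots,q\}$. For nonempty $S\subseteq[q]$, define a word $\omega(S)$ over $S$ as follows. Put $\omega(\{i\})=i$. For $|S|\ge2$, let $\omega(S)$ be the concatenation of the words $\omega(S\setminus\{i\})$, $i\in S$. The word $\omega=\omega([q])$ has length $q!$.

An *$i$-gap* is a maximal nonempty interval of positions of $\omega$ that avoids the letter $i$. The $i$-gaps are disjoint, and we order them from left to right. They have three properties.

- **(G1)** One cannot choose an $i$-gap for each $i\in[q]$ so that the chosen gaps pairwise intersect. Such intervals would share a position, and that position could carry no letter.
- **(G2)** If the $i$-gap $I_e$ meets the $i'$-gap $J_e$ for $e=1,2,3$, then the median of $I_1,I_2,I_3$ meets the median of $J_1,J_2,J_3$. Indeed, choose a position in each $I_e\cap J_e$. The median position lies in both median gaps.
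- **(G3)** If two $i$-gaps meet an interval $J$, then so does every $i$-gap between them.

*The network.* The variables are the words $x=x_1\cdots x_h\in[q]^h$. A value of $x$ is a pair $(j,I)$, where $1\le j\le h$ and $I$ is an $x_j$-gap. We call $j$ its *level*. Suppose that $x$ and $y$ first differ in coordinate $s$. The constraint on their values $(j,I)$ and $(j',J)$ is as follows.

- If $\min\{j,j'\}<s$, the two values must be equal.
- If $j=j'=s$, the gaps $I$ and $J$ must intersect.
- All other pairs are allowed.

*There is no solution.* Suppose that there is one. Call a word $\sigma\in[q]^j$ *deep* if every variable with prefix $\sigma$ has a value of level greater than $j$. The empty word is deep, and no word of length $h$ is deep. So there is a deep word $\sigma$, of length $j-1<h$, such that no $\sigma i$ is deep. For each $i$, choose a variable with prefix $\sigma i$ whose value has level exactly $j$. The gaps of these $q$ values pairwise intersect, contrary to (G1).

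*The network is majority-closed.* Given three values of a variable, let $j$ be their least level. Define $\varphi$ by three rules.

- (a) If all three have level $j$, return level $j$ with the median gap.
- (b) If exactly two have level $j$, return their common value if they are equal, and the remaining argument otherwise.
- (c) If exactly one has level $j$, return the first of the other two arguments.

Each rule returns the repeated value when there is one, so $\varphi$ is a majority operation. Let $x$ and $y$ first differ in coordinate $s$, and take allowed pairs $(\alpha_e,\beta_e)$ for $e=1,2,3$.

Suppose first that one of the six values has level less than $s$. Then the two triples have the same least level, attained in the same positions and by the same values. Under rule (a), the two outputs are equal and have level less than $s$. Under rules (b) and (c), the output pair is one of the three given pairs. In both cases it is allowed.

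Suppose next that all six levels are at least $s$. Then so are the levels of the outputs, and we need only consider the case that both outputs have level exactly $s$. Each then comes from rule (a), or from rule (b) with two equal values of level $s$.

- If both come from (a), apply (G2).
- If both come from (b), the two pairs of equal arguments share a position $e$. The output pair is then $(\alpha_e,\beta_e)$.
- Otherwise, by symmetry, the first comes from (a), and the second is a value $(s,J)$ that occurs twice. Two of the three gaps in the first triple meet $J$. The median lies weakly between these two, so it meets $J$ by (G3).

*The strategy.* The strategy commits values to groups of variables, and answers a question about a committed variable with its committed value. It maintains a word $\sigma$, a set $S\subseteq[q]$, and an occurrence of $\omega(S)$ in $\omega$. The uncommitted variables are those with a prefix $\sigma i$, $i\in S$. Initially $\sigma$ is empty, $S=[q]$, and the occurrence is all of $\omega$.

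When asked for an uncommitted variable with prefix $\sigma i$, the strategy acts as follows.

1. It shrinks the occurrence to its factor $\omega(S\setminus\{i\})$ and removes $i$ from $S$.
2. It takes the $i$-gap $I$ that contains this factor, and commits $(|\sigma|+1,I)$ to all variables with prefix $\sigma i$.
3. If now $S=\{i^*\}$, it replaces $\sigma$ by $\sigma i^*$, and resets $S$ to $[q]$ and the occurrence to $\omega$.

This can be done $h(q-1)$ times. Let $x$ and $y$ be committed variables that first differ in coordinate $s$. If one of their values has level less than $s$, they were committed together and the values are equal. If both have level $s$, both were committed while $\sigma$ was their common prefix of length $s-1$. Both gaps then contain the factor chosen at the later commitment. So all constraints between committed variables hold, and the strategy survives $h(q-1)$ questions. Lemma 8, which holds for every $k$, gives the first claim.

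*The parameters.* Let $q$ be largest with $q!\le\sqrt d$. Then $q\ge2$ and $q=\Theta(\log d/\log\log d)$. Since $2^{q-1}\le q!\le2^{n/2}$, we also have $q\le n$. Put $h=\lfloor\log n/\log q\rfloor\ge1$. Then $h\le\log n\le\sqrt d$, so $h\cdot q!\le d$. Add unconstrained variables until there are $n$. The number of rounds needed exceeds
$$h(q-1)\ \ge\ \frac{(q-1)\log n}{2\log q}\ =\ \Omega\!\left(\frac{\log n\log d}{(\log\log d)^2}\right).\qquad∎$$

## 8 Conclusion

We have shown that $O(\log n\log d)$ parallel rounds of strong PC compute the minimal network of any binary majority-closed network. The same bound holds for near-unanimity operations of each fixed arity, at the corresponding level of consistency. Such networks, given by explicit tables, can thus be solved in NC with no bound on the domain size and no knowledge of the operation. Directional updates of the kind used by $\mathbf{DPC^*}$ need only polylogarithmically many rounds for most orderings, though not for all.

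When $d=n$, the worst-case number of full rounds lies between $\Omega(\log^2n/(\log\log n)^2)$ and $O(\log^2n)$. Closing this gap remains open. All our results are worst-case bounds, and we have not evaluated the algorithms experimentally.
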